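# The Minimal Co-State for Euler Equations without Differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the value function of a concave dynamic problem is not differentiable, multipliers of the Bellman equation need not satisfy the Euler equation. Marimon and Werner restore consistency by carrying a co-state. We ask how large that co-state has to be. We consider smooth, strictly concave, deterministic problems whose Euler equations have a nonsingular Jacobian along optimal paths, and multipliers that are Lipschitz in the co-state. The least dimension of the co-state equals the largest dimension of a superdifferential reached from a positive measure of initial states. Calendar time, finitely many lagged states and countable memory do not lower it. In particular, the multipliers of such a problem can be a function of the state only if the value function is differentiable along almost every optimal path. If the golden rule is a nondegenerate vertex of the constraints and the discount factor is close to one, the least dimension is the number of unstable roots of the binding constraints. We also exhibit an open set of frictionless representative-agent economies in which equilibrium prices are not a function of finitely many past states and shocks.

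## 1 Introduction

A recursive solution of a dynamic problem is expected to deliver both quantities and shadow prices as functions of the state. For quantities this follows from the Bellman equation. For shadow prices it follows from the envelope theorem if the value function is differentiable. Marimon and Werner (2015, 2021) show what can go wrong otherwise. At a kink the Bellman equation has many multipliers, and the one selected today may contradict the one on which yesterday's decision relied. Their remedy is to keep a record of the earlier selection, in the form of a lagged multiplier or a supergradient of the value function. The 2015 paper calls this a minimal extension of the co-state.

That some selections are inconsistent does not show that a record is needed. A better selection might be consistent at every state, or a few lagged states might carry the missing information. And if a record is needed, it might be much smaller than a vector of multipliers. This paper determines its least size in the standard problem without forward-looking constraints.

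First, we consider deterministic paths along which the Euler equations are *regular*, meaning that they can be solved locally for the past in terms of the future. On such paths, information about the initial state that is lost by the state must be retained by the multipliers. We show that the paths merging at a kink typically bring with them a set of shadow prices of positive measure in the superdifferential, and that these prices remain distinct forever. The least dimension of a co-state, on which multipliers depend in a Lipschitz way, is therefore the largest dimension of a kink reached from a positive measure of initial states (Theorem 1). For regular problems this gives a converse to the classical argument: recursive multipliers require differentiability along almost every optimal path (Corollary 1). These results are in Sections 2 and 3.

Second, we compute the dimension from the primitives. Suppose that at a steady state there are as many binding constraints as state variables, all with positive multipliers. These constraints define a law of motion of their own. Under nondegeneracy conditions, the dimension needed on paths converging to the steady state is the number of roots of that law with modulus above $1/\beta$ (Theorem 2). For a patient planner the count holds globally, and regularity is needed only at the golden rule (Theorem 3). Section 4 contains these results and Section 5 gives examples.

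Finally, Section 6 shows that under uncertainty the dependence on the past need not fade. In an open set of representative-agent economies the allocation becomes constant, while the rental price of capacity depends on arbitrarily distant shocks (Theorem 4). These economies have no recursive competitive equilibrium on the natural state space of Prescott and Mehra (1980), even when finitely many lags are added.

Earlier work provides sufficient conditions for recursivity. Benveniste and Scheinkman (1979) prove differentiability at interior solutions. Rincón-Zapatero and Santos (2009) allow binding constraints under a rank condition and a restriction on asymptotic behaviour. We use the linear relation between successive supergradients that underlies their argument, and the case of Theorem 2 without unstable roots is of their type. Cole and Kubler (2012) and Marimon and Werner (2021) construct enlarged states that suffice without differentiability. We know of no earlier lower bound on the dimension of the enlargement.

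That an intertemporal economy may steer itself to states at which continuation prices are indeterminate was observed by Mandler (1995). Examples without recursive equilibrium are known for incomplete markets (Kubler and Schmedders 2002) and for distorted economies (Santos 2002). Citanna and Siconolfi (2008) show that the overlapping-generations examples then known are not robust. Our main tools are the parametrization of Minty (1962) and Moreau (1965) and a theorem of Caravenna and Daneri (2010). Proofs are in the Appendix.

## 2 Consistent Multipliers

We study the problem

$$\max_{\{x_t\}_{t=1}^\infty}\ \sum_{t=0}^\infty \beta^t F(x_t,x_{t+1})\quad\text{s.t.}\quad h_i(x_t,x_{t+1})\ge 0,\ \ i=1,\dots,k,\ \ t\ge0, \tag{1}$$

where $x_t\in X\subset\mathbb R^n$, $x_0$ is given and $0<\beta<1$. The following conditions are maintained.

**A1.** $X$ is convex and compact. $F$ and $h_i$ are twice continuously differentiable on a neighbourhood of $X\times X$.

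**A2.** On $X\times X$, $F$ is strictly concave and each $h_i$ is concave.

**A3.** For every $x\in X$ there is $y\in X$ with $h_i(x,y)>0$ for all $i$, and every $y\in X$ with $h(x,y)\ge0$ is interior to $X$.

The last requirement means that all restrictions that can bind are listed among the $h_i$. The value function $V$ is continuous and concave, and the optimal policy $g$ is a continuous function (Stokey, Lucas and Prescott 1989). We write $x_t=g^t(x_0)$, and $I(x)$ for the set of constraints binding at $(x,g(x))$. The superdifferential $\partial V(x)$ is the set of $p$ such that $V(x')\le V(x)+p(x'-x)$ for all $x'\in X$. Gradients and multipliers are row vectors.

Let $L(x,y,\lambda)=F(x,y)+\lambda h(x,y)$. The set $\Lambda(x)$ of saddle-point multipliers of the Bellman equation consists of the vectors $\lambda\ge0$, supported on $I(x)$, for which $g(x)$ maximizes $L(x,\cdot,\lambda)+\beta V$ on $X$. It is non-empty by A3. The maximization condition is equivalent to

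$$-\beta^{-1}D_yL(x,g(x),\lambda)\in\partial V(g(x)). \tag{2}$$

The envelope theorem of Marimon and Werner (2015, Theorem 2) gives, for interior $x$,

$$\partial V(x)=\{D_xL(x,g(x),\lambda):\lambda\in\Lambda(x)\}. \tag{3}$$

A sequence $\lambda_t\in\Lambda(x_t)$ is *consistent* if it satisfies the Euler equations

$$D_yL(x_t,x_{t+1},\lambda_t)+\beta D_xL(x_{t+1},x_{t+2},\lambda_{t+1})=0,\qquad t\ge0. \tag{4}$$

Its shadow prices are $p_t=D_xL(x_t,x_{t+1},\lambda_t)$.

For a set $I$ of constraints, let

$$M_I(x,y,\lambda)=\begin{pmatrix}D_xD_yL&(D_yh_I)^{\top}\\ D_xh_I&0\end{pmatrix}. \tag{5}$$

This is the Jacobian of $(D_yL,h_I)$ with respect to $(x,\lambda_I)$. A state $x$ is *regular* if $M_I(x,g(x),\lambda)$ is nonsingular whenever $\lambda\in\Lambda(x)$ and $\operatorname{supp}\lambda\subset I\subset I(x)$. A path is regular if all its states are.

If no constraint binds, regularity is the familiar requirement that $D_xD_yF$ be nonsingular, which makes (4) a difference equation of full second order. In general it implies that the binding constraints have linearly independent gradients in $y$, and also in $x$. It therefore fails where more than $n$ constraints bind, or where a binding constraint does not involve $x$. It does not imply that $V$ is differentiable.

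## 3 The Dimension of the Co-State

Since we seek a lower bound, we define recursive rules generously.

**Definition:** A *rule of dimension $r$* consists of a lag length $N\ge0$ and countably many functions $\ell_{t,j}(x_{t-N},\dots,x_t;m)$ that, for fixed states, are Lipschitz in $m\in\mathbb R^r$. (We set $x_t=x_0$ for $t<0$.) The rule *works on* $Z\subset X$ if almost every $x_0\in Z$ has a consistent sequence such that, at every date $t$,

$$\lambda_t=\ell_{t,j_t}(x_{t-N},\dots,x_t;m_t)\quad\text{for some } j_t \text{ and } m_t. \tag{6}$$

The least dimension of a rule that works on $Z$ is denoted by $r(Z)$.

Here $m_t$ is the co-state and $j_t$ is a countable memory. Both may be updated in any way, and no continuity or measurability in the states is required. The Lipschitz condition prevents several numbers from being stored in the digits of one. It is vacuous when $r=0$.

We compare $r(Z)$ with

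$$d(Z)=\max_{t\ge0}\ \operatorname*{ess\,sup}_{x_0\in Z}\ \dim\partial V(g^t(x_0)).$$

Let $Z_0$ be the set of points of $Z$ that are interior to $X$ and at which $V$ is differentiable. It contains almost all of $Z$. Nevertheless $d(Z)$ can be positive, because $g$ may send a set of positive measure into the null set of kinks.

**Theorem 1:** Suppose that A1–A3 hold and that $Z$ is a set of positive Lebesgue measure whose optimal paths are regular.

(i) Every $x_0\in Z_0$ has exactly one consistent sequence. Denote its shadow prices by $p_t(x_0)$. For almost every $x_0\in Z_0$ and every $t$, the set

$$P_t(x_0)=\{p_t(x'):x'\in Z_0,\ g^t(x')=g^t(x_0)\}\subset\partial V(x_t)$$

has positive Hausdorff measure of dimension $\dim\partial V(x_t)$.

(ii) $r(Z)=d(Z)$. The minimum is attained by a rule of the form

$$\lambda_t=\ell(x_t,m_t),\qquad m_{t+1}=\psi(x_t,m_t), \tag{7}$$

with $\ell$ and $\psi$ affine in $m$.

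Part (i) says that the multiplicity of multipliers at a kink gives the planner no freedom. Each element of $P_t(x_0)$ is the only price compatible with some initial state. Part (ii) says that the supergradient carried by Marimon and Werner is minimal once it is written in coordinates of the superdifferential.

**Corollary 1:** Suppose that A1–A3 hold and that almost every optimal path is regular. The following are equivalent:

(a) For almost every $x_0$, $V$ is differentiable at $x_t$ for all $t$.

(b) There is a function $\lambda(x)$ such that $\{\lambda(x_t)\}$ is consistent for almost every $x_0$.

(c) Consistent multipliers can be generated, for almost every $x_0$, from the date, finitely many lagged states and a countable memory.

Thus a regular problem needs either no memory or an uncountable one.

## 4 Counting Unstable Roots

Let $x^*$ satisfy $h(x^*,x^*)\ge0$, with a set $I$ of exactly $n$ binding constraints. Put $A=D_xh_I(x^*,x^*)$ and $B=D_yh_I(x^*,x^*)$, and suppose that both are nonsingular. Near $x^*$ the equations $h_I(x,y)=0$ define a law of motion $y=f(x)$ with derivative

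$$G=Df(x^*)=-B^{-1}A.$$

We call $x^*$ a *nondegenerate vertex for* $\beta\in(0,1]$ if, in addition:

**V1.** $\beta G$ has no eigenvalue of modulus one.

**V2.** The vector $\lambda^*$ supported on $I$ that solves $D_yL+\beta D_xL=0$ at $(x^*,x^*,\lambda^*)$ is strictly positive on $I$.

Condition V1 makes $B+\beta A$ nonsingular, so $\lambda^*$ is well defined. Let $d_\beta$ be the number of eigenvalues of $G$ with modulus greater than $1/\beta$, counted with multiplicity.

**Theorem 2:** Suppose that A1–A3 hold and that $x^*$ is a nondegenerate vertex for $\beta<1$.

(i) If the optimal paths from a set $Z$ converge uniformly to $x^*$, there is $T$ such that $\dim\partial V(x_t)=d_\beta$ for all $x_0\in Z$ and $t\ge T$.

(ii) If $Z$ has positive measure and its optimal paths are regular and converge to $x^*$, then $r(Z)=d_\beta$.

The count resembles that of Blanchard and Kahn (1980), applied to multipliers. Deviations of the multipliers from $\lambda^*$ evolve according to a matrix similar to $(\beta G)^{-1}$. Each direction in which the constraints expand faster than $1/\beta$ therefore yields a deviation that dies out, and that no transversality condition can exclude.

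A nondegenerate vertex for $\beta=1$ is the golden rule, that is, the maximizer of $F(x,x)$ subject to $h(x,x)\ge0$. In this case convergence need not be assumed.

**Theorem 3:** Suppose that A1–A3 hold and that $x^*$ is a nondegenerate vertex for $\beta=1$. There is $\beta_0<1$ such that the following hold for every $\beta\in(\beta_0,1)$.

(i) All optimal paths converge uniformly to $x^*$, and from some common date on they satisfy $\dim\partial V(x_t)=d_1$.

(ii) If the state $x^*$ is regular, then $r(X)=d_1$.

So if $G$ has an unstable root, every optimal path of a patient planner spends all but finitely many dates at kinks.

Regularity of $x^*$ is easy to check when the binding constraints are additively separable in $x$ and $y$, as in Section 7.1 of Marimon and Werner (2015). For $J\subset I$, the matrix $M_J$ at $x^*$ then depends only on $A$, $B$ and $S=D_xD_yF(x^*,x^*)$. Its determinant is a polynomial in $S$. At $S=B^\top A$ it equals $\pm\det A\det B\ne0$. Hence $x^*$ is regular unless $S$ lies in a closed null set that does not depend on $\beta$.

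## 5 Examples

**Example 1 (Shared capacity):** A firm starts $y$ projects and completes the $x$ projects started in the previous period. A start uses one unit of capacity and a completion uses $a\in(0,2]$ units. Let $X=[0,5]$. The constraints are $1\le y\le 9/2$ and $ax+y\le4(1+a)$. The return, net of adjustment costs, is

$$F(x,y)=y-\tfrac1{10}(y-4)^2-\tfrac1{10}(y-x)^2. \tag{8}$$

Suppose that $\theta=\beta a>1$. Take $x_0<4$ and consider the path with $x_t=4$ for $t\ge1$. Capacity is slack at date 0 and binds afterwards. The Euler equations for its multiplier are

$$\theta\lambda_1=1-\tfrac15(4-x_0),\qquad\theta\lambda_{t+1}=1-\lambda_t\quad(t\ge1).$$

Their solution stays in $[0,1]$, so the path is optimal by Lemma 1 in the Appendix. The unique consistent multipliers are

$$\lambda_t=\frac1{1+\theta}+(-\theta)^{-t}\Big(\frac{4-x_0}5-\frac1{1+\theta}\Big),\qquad t\ge1.$$

The state is at rest from date 1, yet $x_0$ can be read from the multiplier at any later date. The threshold $\beta a=1$ and arrival in finite time are familiar from two-sector Leontief models; see Khan and Mitra (2007).

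**Example 2 (Every dimension occurs):** Take $n$ independent copies of this problem and add their returns. Let $a=2$ in $d$ copies and $a=1/2$ in the others. The point $x^*=(4,\dots,4)$ is a nondegenerate vertex for $\beta=1$, with $G=\operatorname{diag}(-a_i)$ and $\lambda_i^*=1/(1+a_i)$. Each matrix (5) splits into blocks $(1/5)$ and $\left(\begin{smallmatrix}1/5&-1\\-a_i&0\end{smallmatrix}\right)$, so $x^*$ is regular. By Theorem 3, $r(X)=d$ for $\beta$ close to one.

**Example 3 (Regularity cannot be omitted):** In Example 1 replace $(y-x)^2$ by $(x-4)^2$. States below 4 still move to 4, where $\partial V(4)=[-a,0]$, but they are no longer regular. They all have the same multipliers, with $\lambda_1=1/\theta$. On $Z=[0,4)$ the date alone determines $\lambda_t$, so $r(Z)=0$ although $d(Z)=1$.

## 6 Uncertainty and Recursive Equilibrium

Let $s_t$ be a finite Markov chain with transition probabilities $\pi(s'|s)$, and let $F_s$ and $h_s$ satisfy A1–A3 for each $s$. The continuation value is $W(y,s)=\sum_{s'}\pi(s'|s)V(y,s')$. The policy $g(x,s)$, the sets $\Lambda(x,s)$ and regularity are defined as before, with $W$ in place of $V$ in (2). The Euler equation becomes

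$$D_yL_t+\beta E_t\,D_xL_{t+1}=0. \tag{9}$$

A rule may now use the shocks $s_{t-N},\dots,s_t$ as well.

**Proposition 1:** Fix an initial shock $s$ and a set $Z$ of positive measure such that all optimal paths from $(x,s)$, $x\in Z$, are regular. If $W(\cdot,s)$ is differentiable at $g(x,s)$ for almost every $x\in Z$, then every selection from $\Lambda$ satisfies the date-0 equation (9) for almost every $x\in Z$. Otherwise no rule of dimension zero works on $Z$.

We do not determine the exact dimension under uncertainty. We show instead that the failure of recursivity can be permanent and robust.

Consider an economy with a risk-neutral household that has discount factor $\beta$ and owns a firm and capacity $K_s$. The firm chooses $y\in[1,9/2]$, earns $F_s(x,y)$ and rents $c_s(x,y)$ units of capacity. The functions $F_s$ and $h_s=K_s-c_s$, together with the bounds on $y$, satisfy A1–A3 on $X=[0,5]$. An *equilibrium* is a bounded rental process $\lambda_t\ge0$ and a plan, both adapted to the shocks, such that the plan maximizes expected discounted profit, $h_{s_t}\ge0$ and $\lambda_th_{s_t}=0$.

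In the *reference economy*, $F_s$ is given by (8) and $c_s=2x+y$. Capacity is either *tight*, $K_s=12$, or *ample*, $K_s=16$. Shocks are independent over time. Tight capacity has probability $q<1$, and $\beta q>3/5$.

**Theorem 4:** Consider any such economy with two shocks in which $F_s$ and $h_s$ are sufficiently close in $C^1$, and $\beta$ and $\pi$ sufficiently close, to those of the reference economy. From every initial condition an equilibrium exists. In every equilibrium the allocation is optimal and the state is constant after the first ample date. In no equilibrium is there an $N$ such that $\lambda_t$ is a function of $t$ and $(x_\tau,s_\tau)_{t-N\le\tau\le t}$ at all dates.

In these economies the rental records the length of the current run of tight dates. The lagged rental is a sufficient co-state, and no finite history of quantities and shocks can replace it.

## 7 Appendix

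### 7.1 Faces of a convex function

Let $Q:\mathbb R^n\to\mathbb R$ be convex and differentiable. The non-empty sets $C_x=\{z:DQ(z)=x\}$ are convex and partition $\mathbb R^n$. Write $\mathcal H^d$ for $d$-dimensional Hausdorff measure. Caravenna and Daneri (2010) prove that, when Lebesgue measure on a ball is disintegrated over this partition, almost every conditional measure is equivalent to $\mathcal H^{\dim C_x}$ on the part of $C_x$ in the ball.

For any Borel set $E$, the cells whose conditional measure gives $E$ zero mass contain only a null part of $E$. Exhausting $\mathbb R^n$ by balls, we obtain:

**(CD)** For every Borel set $E\subset\mathbb R^n$, almost every $z\in E$ lies in a cell $C_x$ with $\mathcal H^{\dim C_x}(E\cap C_x)>0$.

### 7.2 Proofs

Parts (i) and (ii) of the first lemma are essentially in Section 6 of Marimon and Werner (2015).

**Lemma 1.** Under A1–A3:

(i) Every $\lambda_0\in\Lambda(x_0)$ begins a consistent sequence.

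(ii) If a feasible path and a bounded sequence $\lambda_t\ge0$ satisfy complementary slackness and (4), then the path is optimal and the sequence is consistent.

(iii) $\Lambda$ has a closed graph and is bounded uniformly in $x$ and $\beta$.

**Proof:** Part (i) follows by applying (2) and (3) in turn, since $x_t$ is interior for $t\ge1$.

For (ii), let $(x'_\tau)_{\tau\ge t}$ be any feasible path. Concavity, complementary slackness and (4) give

$$F(x'_\tau,x'_{\tau+1})\le L(x'_\tau,x'_{\tau+1},\lambda_\tau)\le F(x_\tau,x_{\tau+1})+p_\tau(x'_\tau-x_\tau)-\beta p_{\tau+1}(x'_{\tau+1}-x_{\tau+1}). \tag{10}$$

Multiply by $\beta^{\tau-t}$ and sum. The prices are bounded, so the last two terms telescope to $p_t(x'_t-x_t)$. Hence the path is optimal from $x_t$ and $p_t\in\partial V(x_t)$, for every $t$. By (2), $\lambda_t\in\Lambda(x_t)$.

In (iii), the graph is closed because $V$ and $g$ are continuous. By A3 and compactness, there is $\eta>0$ such that every $x$ admits a $y$ with $h_i(x,y)\ge\eta$ for all $i$. Fix $x,x'\in X$. Let $(y_t)$ be a path from $x$ with this slack at every date, and let $(x'_t)$ be optimal from $x'$. For $\rho\in(0,1)$ put $w_t=\rho^ty_t+(1-\rho^t)x'_t$. If $\kappa$ is a Lipschitz constant for the $h_i$, concavity yields

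$$h_i(w_t,w_{t+1})\ge\rho^t\eta-\kappa\rho^t(1-\rho)\operatorname{diam}X.$$

So $(w_t)$ is feasible from $x$ for some $\rho<1$ independent of $\beta$. Since $|w_t-x'_t|\le\rho^t\operatorname{diam}X$ and $F$ is Lipschitz, $V(x')-V(x)$ is bounded above independently of $x$, $x'$ and $\beta$. Finally, for $\lambda\in\Lambda(x)$ and $y$ with slack $\eta$,

$$\eta\sum_i\lambda_i\le F(x,g(x))-F(x,y)+\beta\,[V(g(x))-V(y)].\qquad\square$$

**Lemma 2.** The set of regular states is open in $X$. If $x$ is regular and $\lambda$ ranges over vectors supported on $I(x)$, then each of

$$\lambda,\qquad p=D_xL(x,g(x),\lambda),\qquad p'=-\beta^{-1}D_yL(x,g(x),\lambda)$$

is an affine function of each of the others. If $x$ is also interior, $\dim\partial V(x)\le\dim\partial V(g(x))$.

**Proof:** Suppose that $x^j\to x$ and that regularity fails at $x^j$ for $\lambda^j$ and $I^j$. Along a subsequence, $I^j=I$ and $\lambda^j\to\lambda\in\Lambda(x)$. Then $\operatorname{supp}\lambda\subset I\subset I(x)$ and $M_I(x,g(x),\lambda)$ is singular. This proves openness.

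At a regular state, (5) with $I=I(x)$ shows that $D_xh_I$ and $D_yh_I$ have full row rank. The affine maps $\lambda\mapsto p$ and $\lambda\mapsto p'$ are therefore injective. The inequality follows from (2) and (3). $\square$

**Proof of Theorem 1:**

*Step 1: uniqueness.* If $x_0\in Z_0$, then $p_0=DV(x_0)$ by (3). By Lemma 2, $p_t$ determines $\lambda_t$ and $p_{t+1}$, so the consistent sequence is unique. Multipliers are bounded and limits of consistent sequences are consistent. Hence each $p_t(\cdot)$ is continuous on $Z_0$.

*Step 2: solving backwards.* For each set $I$ of constraints, put $\lambda_i=0$ for $i\notin I$ and define

$$\Psi_I(x,\lambda_I,y)=\big(-\beta^{-1}D_yL(x,y,\lambda),\ h_I(x,y),\ y\big).$$

This is a $C^1$ map between spaces of dimension $2n+|I|$. Its derivative is nonsingular exactly where $M_I$ is. By the inverse function theorem, that open set is covered by countably many compact balls on each of which $\Psi_I$ has a Lipschitz inverse.

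On a regular path with a consistent sequence, $\Psi_{I(x_t)}$ sends $(x_t,\lambda_t,x_{t+1})$ to $(p_{t+1},0,x_{t+1})$. Thus $(x_t,p_t)$ is the image of $(x_{t+1},p_{t+1})$ under a member of a fixed countable family of Lipschitz maps, each defined on a subset of $\mathbb R^{2n}$. By composition, $x_0$ is the image of $(x_t,p_t)$ under a member of another such family.

*Step 3: reduction to $n$ coordinates.* Define

$$Q(z)=\max_{x\in X}\{V(x)+zx-\tfrac12|x|^2\}.$$

This function is convex and differentiable. Its gradient is the unique maximizer and is Lipschitz (Moreau 1965). The first-order condition shows that $DQ(z)=x$ if and only if $x-z\in\partial V(x)$. The cells of $Q$ are therefore

$$C_x=x-\partial V(x).$$

Put $z_t(x_0)=g^t(x_0)-p_t(x_0)$. Then $(x_t,p_t)=(DQ(z_t),DQ(z_t)-z_t)$ is a Lipschitz function of $z_t$. By Step 2, $x_0$ is the image of $z_t(x_0)$ under one of countably many Lipschitz maps between subsets of $\mathbb R^n$. Such maps preserve null sets. Consequently,

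$$\{x_0\in Z_0:z_t(x_0)\in E\}\ \text{ is null whenever } E\subset\mathbb R^n \text{ is null.} \tag{11}$$

*Step 4: proof of (i).* Choose a $\sigma$-compact set $Z_1\subset Z_0$ of full measure in $Z$. By Step 1, $E=z_t(Z_1)$ is $\sigma$-compact, hence Borel. By (CD) and (11), for almost every $x_0\in Z_1$ the cell containing $z_t(x_0)$ meets $E$ in a set of positive measure of the cell's dimension. That cell is $x_t-\partial V(x_t)$. A point $z_t(x')$ belongs to it only if $g^t(x')=x_t$. The intersection is therefore contained in $x_t-P_t(x_0)$. There are countably many dates, so (i) follows.

*Step 5: the lower bound.* Suppose that a rule with lag length $N$ and dimension $r<d(Z)$ works on $Z$. Delete a null set from $Z$ so that (6) holds for every remaining initial state. This does not change $d(Z)$. Part (i), applied to the reduced set, gives $t$ and $x_0$ such that

$$d:=\dim\partial V(x_t)>r\quad\text{and}\quad\mathcal H^d(P_t(x_0))>0.$$

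All initial states $x'$ in the definition of $P_t(x_0)$ have the same states at dates $t,\dots,t+N$. By (6) and uniqueness, their multipliers at date $t+N$ lie in a countable union of Lipschitz images of $\mathbb R^r$. Apply Lemma 2 at dates $t+N,\dots,t$. It expresses $p_t$ as an affine function of $\lambda_{t+N}$, with coefficients that depend only on the common path from $x_t$. So $P_t(x_0)$ also lies in a countable union of Lipschitz images of $\mathbb R^r$. Such a union is $\mathcal H^d$-null, a contradiction.

*Step 6: the upper bound.* Let $d=d(Z)$. For each interior $x$ with $\dim\partial V(x)\le d$, choose an affine map $e_x$ from $\mathbb R^d$ onto the affine hull of $\partial V(x)$. Choose also an affine map $e_x^-:\mathbb R^n\to\mathbb R^d$ such that $e_xe_x^-$ is the identity on that hull. Along almost every path from $Z$ we may put $m_t=e_{x_t}^-(p_t)$. Then $p_t=e_{x_t}(m_t)$, and Lemma 2 makes $\lambda_t$, $p_{t+1}$ and $m_{t+1}$ affine functions of $m_t$ with coefficients depending on $x_t$. This is (7). $\square$

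**Proof of Corollary 1:** At an interior regular state where $V$ is differentiable, $\Lambda$ is a singleton by (3) and Lemma 2. Under (a), any selection from $\Lambda$ therefore agrees with the consistent sequence along almost every path, which gives (b). Clearly (b) implies (c). Statement (c) says that $r(X)=0$. Theorem 1 then gives $d(X)=0$, which is (a). $\square$

**Proof of Theorem 2:** We identify vectors supported on $I$ with elements of $\mathbb R^n$. Consider the equation

$$\delta_tB+\beta\delta_{t+1}A=0, \tag{12}$$

that is, $\delta_{t+1}=\delta_tH$ with $H=B(\beta G)^{-1}B^{-1}$. The matrix $H$ has $d_\beta$ eigenvalues inside the unit circle and none on it. Hence zero is the only solution of (12) that is bounded on $\mathbb Z$.

It follows that $\lambda_t\to\lambda^*$, uniformly over $x_0\in Z$ and over consistent sequences. Otherwise there would be paths and dates $t_j\to\infty$ with $|\lambda_{t_j}-\lambda^*|\ge\varepsilon>0$. Shift $t_j$ to date zero and take a diagonal limit. The result is a bounded two-sided sequence, supported on $I$, that solves (4) along the constant path $x^*$. Its difference from $\lambda^*$ is a nonzero bounded solution of (12), which is impossible.

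Now fix $t\ge1$, and let $A_\tau,B_\tau$ be the derivatives of $h_I$ at $(x_\tau,x_{\tau+1})$. On bounded sequences $(\delta_\tau)_{\tau\ge t}$ define

$$(\mathcal T\delta)_\tau=\delta_\tau B_\tau+\beta\delta_{\tau+1}A_{\tau+1}.$$

With the constant coefficients $A$ and $B$, this operator has a kernel of dimension $d_\beta$. It is also onto: solve forwards on the stable subspace of $H$ and backwards on the unstable subspace. Surjectivity and the Fredholm index are preserved under small perturbations in operator norm.

We can therefore choose $T$ so that, for all $x_0\in Z$ and $t\ge T$, the kernel of $\mathcal T$ has dimension $d_\beta$, the matrix $A_t$ is nonsingular, the constraints outside $I$ are slack, and $\lambda_t\ge\lambda^*/2$.

For such $t$, two consistent sequences starting at $x_t$ differ by an element of the kernel. Conversely, adding a small element of the kernel to $(\lambda_\tau)_{\tau\ge t}$ gives a consistent sequence, by Lemma 1(ii). The consistent sequences from $x_t$ thus form a convex set of dimension $d_\beta$. By Lemma 1(i) and (3), their initial prices fill $\partial V(x_t)$. The map $\delta\mapsto\delta_tA_t$ is injective on the kernel, because every $A_\tau$ is nonsingular. This proves (i).

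For (ii), apply (i) to each path separately. The dimension of $\partial V(x_t)$ is eventually $d_\beta$, and by Lemma 2 it is nondecreasing when $x_0$ is interior. Hence $d(Z)=d_\beta$, and Theorem 1 applies. $\square$

**Proof of Theorem 3:** Let $\lambda^*$ be the multiplier for $\beta=1$ and let $p^*=D_xL(x^*,x^*,\lambda^*)$. We first prove a neighbourhood turnpike property, using the value-loss argument of Cass and Shell (1976) and McKenzie (1982).

*Claim.* For every $\varepsilon>0$ there are $\beta_0<1$ and $T$ such that, for $\beta>\beta_0$, every optimal path and every consistent sequence satisfy

$$|x_t-x^*|+|\lambda_t-\lambda^*|<\varepsilon\quad\text{for } t\ge T. \tag{13}$$

Suppose not. Then (13) fails for discount factors $\beta_j\to1$ at dates $t_j\to\infty$. By Lemma 1(iii) we may shift $t_j$ to zero and take a diagonal limit. This gives a bounded feasible sequence $(x_t,\lambda_t)_{t\in\mathbb Z}$ that satisfies complementary slackness and (4) with $\beta=1$, and has $(x_0,\lambda_0)\ne(x^*,\lambda^*)$.

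Define $\Delta(x,y)=F(x^*,x^*)+p^*(x-y)-F(x,y)$. By strict concavity of $L(\cdot,\cdot,\lambda^*)$, this continuous function is nonnegative on feasible pairs and vanishes among them only at $(x^*,x^*)$. Inequality (10), with the constant path $x^*$ as comparison, gives

$$\Delta(x_t,x_{t+1})\le U_t-U_{t+1},\qquad U_t=(p^*-p_t)(x_t-x^*).$$

Since $U_t$ is bounded, the losses $\Delta(x_t,x_{t+1})$ are summable. So $x_t\to x^*$, and hence $U_t\to0$, as $t\to\pm\infty$. Summing again shows that all losses are zero, so $x_t=x^*$ for all $t$. Then $\lambda_t-\lambda^*$ is a bounded two-sided solution of (12) with $\beta=1$, and it vanishes. This contradiction proves the claim.

Choose $\varepsilon$, independently of $\beta$, so small that (13) forces the multipliers on $I$ to be positive and $x_{t+1}=f(x_t)$. Since $x^*$ is a hyperbolic fixed point of $f$, we may also require that it be the only two-sided orbit of $f$ within distance $\varepsilon$ of $x^*$.

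Let $\beta>\beta_0$. The compact sets $g^t(X)$ decrease to a non-empty set $\Omega$ with $g(\Omega)=\Omega$. By (13), every point of $\Omega$ lies on a two-sided orbit of $f$ within distance $\varepsilon$ of $x^*$. Hence $\Omega=\{x^*\}$, and optimal paths converge uniformly. After increasing $\beta_0$ if necessary, $x^*$ is a nondegenerate vertex for $\beta$ and $d_\beta=d_1$. Theorem 2(i) now gives (i).

For (ii), the regular states contain a neighbourhood of $x^*$. Since $g$ is continuous, $g(x^*)=x^*$ and convergence is uniform, all paths from some smaller neighbourhood $Z$ are regular. By Theorem 2(ii), $r(X)\ge r(Z)=d_1$.

For the reverse inequality, take $T$ from the proof of Theorem 2(i), applied to $X$, and let $N=T$. Fix one consistent sequence for each $x_0$. At dates $t\le T$ the rule observes $x_0$ and needs no co-state. At later dates $A_t$ is nonsingular, so $\lambda_t$ is affine in $p_t$, which is described by $d_1$ coordinates as in Step 6. $\square$

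The envelope formula (3) and Lemma 1 extend to the stochastic problem with the same proofs. One takes expectations in (10) and uses $\partial W(y,s)=\sum_{s'}\pi(s'|s)\partial V(y,s')$ at interior $y$. The bound on multipliers is needed below only for fixed $\beta$, where it follows from the last display in the proof of Lemma 1.

**Proof of Proposition 1:** If $W(\cdot,s)$ is differentiable at $g(x,s)$, then (2) and (3) show that $-\beta^{-1}D_yL_0$ and $E_0D_xL_1$ both equal its gradient. This gives the first statement.

Otherwise, suppose that a rule of dimension zero and lag length $N$ works on $Z$. There is a set of positive measure of interior $x\in Z$ from which the rule works, at which $V(\cdot,s)$ is differentiable, and for which $g(x,s)$ is a kink of $W(\cdot,s)$. On this set $\lambda_0$ is unique, and so is $E_0p_1=-\beta^{-1}D_yL_0\in\partial W(x_1,s)$. Apply Steps 1–4 of the proof of Theorem 1 with $t=1$, with $E_0p_1$ in place of $p_1$ and $W(\cdot,s)$ in the definition of $Q$. They give a point $y$ such that $E_0p_1$ takes uncountably many values over the initial states sent to $y$.

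By regularity and (9), $p_\tau$ is determined by $x_\tau$, $s_\tau$ and $E_\tau p_{\tau+1}$. So for these initial states $E_0p_1$ is determined by the finite list of date-$(N+1)$ multipliers, one for each shock history. At that date the rule no longer observes $x_0$, and it can produce only countably many lists. This is a contradiction. $\square$

**Proof of Theorem 4:** Consistent multipliers exist, and by (10) their capacity components support the optimal plan as an equilibrium. Conversely, in any equilibrium the plan maximizes $E\sum_t\beta^t(F_{s_t}+\lambda_th_{s_t})$ and satisfies complementary slackness. It is therefore the unique optimal plan. Deviations at a single date and history show that (9) holds wherever the bounds on $y$ are slack.

Let $x^*$ be the solution near 4 of $h_s(x,x)=0$ for the tight shock. Capacity never binds at ample dates. Starting at an ample date in any state $x\in X$, consider the feasible plan that chooses $x^*$ forever. Set the rental to zero at ample dates. Equation (9) at each date then determines the next date's rental in the event that capacity is tight. After an ample date in state $x$, this rental is a number $u(x)$. After a tight date with rental $\lambda$, it is $\varphi(\lambda)$, where $\varphi$ is affine. In the reference economy, with $\theta=2\beta q>6/5$,

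$$u(x)=\frac{1+(x-4)/5}{\theta},\qquad\varphi(\lambda)=\frac{1-\lambda}{\theta}.$$

Fix $b$ with $6/(5\theta)<b<1$. The following properties hold in the reference economy and persist in nearby economies:

- $u(X)$ and $\varphi([0,b])$ are contained in $(0,b)$.
- The slope of $\varphi$ lies in $(-1,0)$.
- $u(x^*)$ is not the fixed point of $\varphi$. In the reference economy these numbers are $1/\theta$ and $1/(1+\theta)$.

By the first property the rentals are nonnegative and bounded, so the plan is optimal by Lemma 1(ii). Thus in every equilibrium the state equals $x^*$ after the first ample date, and from then on (9) forces the rentals just described.

After two ample dates followed by $j\ge1$ tight dates, the rental is $\varphi^{j-1}(u(x^*))$. By the second and third properties these numbers are pairwise distinct. Given $N$ and any $t\ge N+4$, histories ending in this way with $j=N+1$ and with $j=N+2$ both have positive probability. They have the same states and shocks at dates $t-N,\dots,t$, and different rentals at date $t$. $\square$
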